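\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dil}[1]{\overline{#1}}

\title{Gap-Free Rank-One Perturbation Bounds\\ for the Law of a Noisy Truncated SVD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times d}$ be arbitrary, let $G$ have iid $N(0,1)$ entries, and consider the rank-$k$ truncated singular value decomposition of $A+\sqrt T G$. We determine how far the \emph{law} of this random matrix moves when a rank-one matrix $H$ is added to $A$. The squared Hellinger distance lies between $D/18$ and $CD\log^5(2/D)$. Here $C$ is an absolute constant, $D=\E\min(1,R^2/T)$, and $R$ is the size of $H$ on the top-$k$ noisy singular vectors, which is the residual of Wedin's theorem up to a factor $\sqrt2$. The bounds hold for all $A$, $k$ and $T$, with no assumption on singular value gaps. We also prove tail bounds for the likelihood ratio.

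It follows that the Gaussian mechanism can be far more private after truncation than before it. Consider a row of $A$ of norm at most one whose entries in the $d$ left singular vectors are at most $\sqrt{\mu/m}$ in absolute value, where $m\ge 2\mu d$. The top-$k$ noisy singular values and right singular vectors hide this row, in the $(\eps,\delta)$ sense, at noise variance $T=\tilde O(\mu k/(m\eps^2))$. The usual calibration is $T=\tilde\Theta(1/\eps^2)$. This guarantee is per-instance, not worst-case.
\end{abstract}

\section{Introduction}

Suppose that a data matrix $A\in\R^{m\times d}$, with $d\le m$, is to be summarized by its $k$ leading singular values and vectors. The simplest way to protect the individuals in the data is the Gaussian mechanism: form $\hat A=A+\sqrt TG$, where $G$ has iid $N(0,1)$ entries, and release the rank-$k$ truncated singular value decomposition (SVD) of $\hat A$, or only its right factors. Two questions decide whether this is useful. The first is how far the singular subspaces move at noise level $T$. The second is how large $T$ has to be.

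Lai and Mangoubi \cite{LM} study the first question for tall matrices. They seek bounds on the right singular subspaces that do not grow with the number $m$ of data points. Their bounds require the leading singular value gaps to exceed $\sqrt{mT}$, the order of the spectral norm of the noise, and so the dependence on $m$ remains in the hypothesis.

The second question is usually answered by post-processing. One chooses $T$ so that the whole matrix $\hat A$ hides a change $H$ in the data, which requires $\sqrt T\gtrsim\|H\|_F/\eps$. This ignores the fact that most of $\hat A$ is discarded. To take credit for the discarded part one needs a perturbation bound for the \emph{distribution} of the truncated SVD. Such a bound is not immediate, because the discarded subspace depends on both the data and the noise, and it is unstable when the $k$th gap is small.

We give upper and lower bounds on the change in this distribution, for every $A$ and every rank-one $H$. Changes to one entry, one row or one column all have rank one.

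\subsection{Related work}

Let $U_k,V_k$ contain the top-$k$ singular vectors of a matrix $Y$. In its residual form, the theorem of Davis, Kahan and Wedin \cite{DK,Wedin} bounds the angles between the top-$k$ singular subspaces of $Y$ and $Y+H$ by
\begin{equation}\label{eq:wedin}
\|\sin\Theta\|_F\le\frac{\big(\|HV_k\|_F^2+\|H^\top U_k\|_F^2\big)^{1/2}}{\sigma_k(Y)-\sigma_{k+1}(Y+H)},
\end{equation}
provided that the denominator is positive. Sharper bounds for random perturbations, and their use in analyzing the accuracy of the Gaussian mechanism, appear in \cite{OVW,DTTZ,MV,LM,TVV}. Where these works prove privacy, they do so by post-processing.

Hardt and Roth \cite{HR12,HR13} showed that one can improve on input perturbation when the singular vectors of $A$ are incoherent. This line of work designs other algorithms. Examples are the noisy power method \cite{HR13,HP}, its row-level variants \cite{NEN,LNEN,EN}, and the output perturbation of d'Orsi and Novikov \cite{dON}, whose sensitivity bound comes from \eqref{eq:wedin} and needs a gap. These algorithms are private on every input. Our question is different: we ask how much the unmodified Gaussian mechanism reveals on a given input. This is the setting of per-instance privacy \cite{Wang}.

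The closest result in that setting that we know of is due to Yun and Dudeja \cite{YD}, who compute the privacy loss of the exponential mechanism for PCA in a high-dimensional limit. It is also known that Gaussian noise can become more private when combined with a random projection \cite{HDSS} or a random rotation of the rows \cite{DWMC}. Those maps are drawn independently of the data. We are not aware of an earlier non-asymptotic characterization for SVD truncation that covers all spectra.

\subsection{Our contributions}

Our main result (Theorem \ref{thm:main}) says that, for rank-one $H$, inequality \eqref{eq:wedin} has an analogue in distribution, in which \emph{the noise level $\sqrt T$ replaces the gap}. In Hellinger distance the bound is matched by a lower bound for every matrix $A$, up to a power of a logarithm of the bound itself. The dimensions do not enter. The theorem applies equally to well separated singular values, to repeated ones, and to those that lie inside the noise spectrum.

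For a row of coherence $\mu$ in a tall matrix, we deduce that the mechanism studied in \cite{LM} needs a noise variance of only $\tilde O(\mu k/m)$ times the usual one (Corollary \ref{cor:row}). For rows of norm at most one, the scale $\sqrt{mT}$ in the gap assumption of \cite{LM} then becomes $\tilde O(\sqrt{\mu k}/\eps)$. We give similar per-instance results for single entries (Corollary \ref{cor:entry}) and for symmetric noise added to a covariance matrix (Corollary \ref{cor:sym}).

The proof uses the repulsion between singular values that drives the Dyson--Bessel process of \cite{LM}, but at a fixed time. Given the truncated SVD, this repulsion is a log-concave weight on the discarded part of the matrix. We absorb most of $H$ into the discarded part. The cost of doing so is a sum of inverse gaps, and the main step is to bound that sum by the residual. We do not use the theorems of \cite{LM}.

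\section{Main results}

Throughout, $1\le k\le d\le m$, and $C,c>0$ denote absolute constants. Let $Y\in\R^{m\times d}$ have distinct positive singular values, as all our noisy matrices do almost surely. Write $[Y]_k=\sum_{i\le k}\sigma_iu_iv_i^\top$ for its truncated SVD, and let $Q_k$ and $P_k$ be the projections onto its top-$k$ left and right singular subspaces. The \emph{residual} of a matrix $H$ at $Y$ is
\[
R_k(Y;H):=\|H-(I-Q_k)H(I-P_k)\|_F .
\]
It depends on $Y$ only through $[Y]_k$, it is nondecreasing in $k$, and
\begin{equation}\label{eq:res}
\max\big(\|Q_kH\|_F^2,\|HP_k\|_F^2\big)\le R_k(Y;H)^2\le\|Q_kH\|_F^2+\|HP_k\|_F^2 .
\end{equation}
Thus it is the numerator of \eqref{eq:wedin} up to a factor $\sqrt2$.

Let $\cL_A$ be the law of $[A+\sqrt TG]_k$. These laws are mutually absolutely continuous. We write $L=\mathrm d\cL_{A+H}/\mathrm d\cL_A$ and
\[
\Hel^2(\cL_A,\cL_{A+H}):=1-\int\sqrt L\dd\cL_A=\frac12\int(1-\sqrt L)^2\dd\cL_A .
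\]
Two laws $\cL,\cL'$ are \emph{$(\eps,\delta)$-indistinguishable} if $\cL(S)\le e^\eps\cL'(S)+\delta$ and $\cL'(S)\le e^\eps\cL(S)+\delta$ for every measurable $S$.

\begin{theorem}[\bf Main result]\label{thm:main}
There are absolute constants $C>0$ and $c_*\in(0,1)$ with the following property. Let $T>0$, let $A\in\R^{m\times d}$ be arbitrary, and let $H\in\R^{m\times d}$ have rank one. Set
\[
R:=R_k(A+\sqrt TG;H),\qquad D:=\E\min\big(1,R^2/T\big).
\]
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\frac D{18}\ \le\ \Hel^2(\cL_A,\cL_{A+H})\ \le\ C\,D\log^5\frac2D .
\]
The lower bound holds for $H$ of any rank.
\item For every $\eps\in(0,1]$ and every integer $\ell\ge1$, the set $\{|\log L|>\eps\}$ has probability at most
\[
\delta:=74\left(\P\Big(R>\frac{c_*\eps\sqrt T}{\ell^{5/2}}\Big)+e^{-\ell}\right)
\]
under both $\cL_A$ and $\cL_{A+H}$. In particular, these laws are $(\eps,\delta)$-indistinguishable.
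\end{enumerate}
\end{theorem}

\noindent Section \ref{sec:overview} outlines the proof, and Appendix \ref{app:main} contains the details.

By part (a), along any sequence of dimensions, ranks $k$, noise levels, matrices $A$ and rank-one changes $H$, the total variation distance between the two laws tends to zero \emph{if and only if} $R/\sqrt T\to0$ in probability. Without truncation the criterion would be $\|H\|_F/\sqrt T\to0$. In part (b) the residual is evaluated only at $A$, and nothing is assumed about $A+H$.

\begin{remark}[\bf The rank restriction cannot simply be dropped]
Take $m=d$, $k=T=1$, $A=\Lambda I$ and $H=d^{-1/12}I$, so that $D\le2d^{-1/6}$. As $\Lambda\to\infty$, the top singular value of $A+G$, minus $\Lambda$, tends to the top eigenvalue of $(G+G^\top)/2$. This eigenvalue fluctuates on the scale $d^{-1/6}$ \cite{TW}, and adding $H$ shifts it by $d^{-1/12}$. Hence $\Hel^2\to1$ as $d\to\infty$, if $\Lambda$ grows fast enough.
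\end{remark}

\subsection{Application to the privacy of a row}

We first consider the output studied in \cite{LM}. This is the rank-$k$ covariance matrix $[\hat A]_k^\top[\hat A]_k$, which determines the top-$k$ singular values and right singular subspaces of $\hat A=A+\sqrt TG$.

\begin{corollary}[\bf Rows]\label{cor:row}
Let $A=U\Sigma V^\top$ be an SVD with $U\in\R^{m\times d}$. Let $x^\top$ be the $i$th row of $A$, and let $A'$ be $A$ with this row replaced by zero. Suppose that $\max_jU_{ij}^2\le\mu/m$ and $m\ge2\mu d$. If $\eps\in(0,1]$, $\delta\in(0,\frac12]$ and
\[
T\ge C\,\frac{\mu k\,\|x\|^2}{m\,\eps^2}\log^8\frac d\delta ,
\]
then the laws of $[\hat A]_k^\top[\hat A]_k$ on the inputs $A$ and $A'$ are $(\eps,\delta)$-indistinguishable.
\end{corollary}

\noindent The proof is in Appendix \ref{app:row}. There is no condition on $\Sigma$ or $V$. If the rows of $A$ are iid centered Gaussian vectors with any nonsingular covariance, then $U$ can be taken uniformly distributed, so with high probability $\mu=O(\log m)$ works for all rows at once. Discarding only the left singular vectors is the case $k=d$. Truncation contributes the further factor $k/d$.

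For rows of norm at most one, the corollary allows $\sqrt{mT}=\tilde O(\sqrt{\mu k}/\eps)$. At this noise level, with no gap assumption, the released projection $P_k$ satisfies
\[
\E\|A-AP_k\|_2\le\sigma_{k+1}(A)+2\sqrt T\,\E\|G\|_2=\sigma_{k+1}(A)+\tilde O\big(\sqrt{\mu k}/\eps\big).
\]
At the usual noise level the same calculation gives an additive error of $\tilde O(\sqrt m/\eps)$.

\begin{remark}[\bf Tightness]
For $k\le d/2$, the order $k/(m\eps^2)$ is needed even if only $P_k$ is released. Let $U$ consist of $d$ columns of a normalized Hadamard matrix with positive first row, so that $\mu=1$. Let $V=I$, and let $\sigma_j=2s$ for $j\le k$ and $\sigma_j=s$ for $j>k$, where $s^2=m/(d+3k)$. All rows have norm one. Let $x^\top$ be the first row, and let $m\to\infty$ with $d$, $k$ and $\tau=mT$ fixed.

The matrix $\hat A^\top\hat A-\Sigma^2$ stays bounded in probability, while the gap $3s^2$ diverges. By first-order perturbation theory, the entries $3s^2(P_k)_{jl}$ with $j\le k<l$ converge in law to independent Gaussians of variance $5\tau/(d+3k)$. Their means are $0$ on input $A$ and $-x_jx_l$ on input $A'$. The squared distance between the means, divided by the variance, is
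\[
\frac{4k(d-k)}{5\tau(d+3k)}\ge\frac{4k}{25\tau}.
\]
For small $\eps$ and $\delta\le\eps^2$, indistinguishability therefore forces $\tau=\Omega(k/\eps^2)$.
\end{remark}

\subsection{Application to entries and to covariance perturbation}

The next corollary treats the neighbor relation of \cite{HR13}, and allows both the left and the right factors to be released.

\begin{corollary}[\bf Entries]\label{cor:entry}
Suppose that $A$ has an SVD with $U\in\mathrm O(m)$ and $V\in\mathrm O(d)$ whose entries are all at most $\sqrt{\mu/d}$ in absolute value. Let $A'$ be any matrix that differs from $A$ in one entry by at most $1$. If $\eps\in(0,1]$, $\delta\in(0,\frac12]$ and
\[
T\ge C\,\frac{\mu k}{d\,\eps^2}\log^6\frac1\delta,
\]
then $\cL_A$ and $\cL_{A'}$ are $(\eps,\delta)$-indistinguishable.
\end{corollary}

Since Theorem \ref{thm:main} is uniform in $A$, it also covers the symmetric form of the Gaussian mechanism \cite{DTTZ,MV} as a limiting case.

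\begin{corollary}[\bf Symmetric noise]\label{cor:sym}
Let $M\in\R^{d\times d}$ be symmetric, let $x\in\R^d$, and let $W=(G+G^\top)/2$ with $G$ of size $d\times d$. Let $\hat P$ be the projection onto the top-$k$ eigenspace of $M+\sqrt TW$. Release the $k$ largest eigenvalues of this matrix and their eigenprojections. For every $\eps\in(0,1]$ and integer $\ell\ge1$, the outputs on the inputs $M$ and $M\pm xx^\top$ are $(\eps,\delta)$-indistinguishable with
\[
\delta=74\Big(\P\big(2\|x\|\,\|\hat Px\|>c_*\eps\sqrt T/\ell^{5/2}\big)+e^{-\ell}\Big).
\]
\end{corollary}

\noindent So the sensitivity $\|x\|^2$ is replaced by $\|x\|\,\|\hat Px\|$, up to logarithms. Both corollaries are proved in Appendix \ref{app:other}.

All three corollaries compare two inputs at the same fixed $T$, and the untruncated noisy matrix must stay secret. They do not assert worst-case differential privacy. Indeed, if $H$ is aligned with a dominant singular pair of $A$, then $R\approx\|H\|_F$, and the lower bound in Theorem \ref{thm:main}(a) shows that truncation reduces the Hellinger distance by at most a constant factor.

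\section{Preliminaries}

\subsection{The symmetric dilation}

For $Y\in\R^{m\times d}$, let
\[
\dil Y:=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
Its nonzero eigenvalues are $\pm\sigma_j(Y)$, with eigenvectors $(u_j,\pm v_j)/\sqrt2$. In particular, $\|Y\|_2<\sigma$ if and only if $\sigma I-\dil Y\succ0$.

\subsection{Lebesgue measure in SVD coordinates}

\begin{lemma}[\bf Jacobian of the SVD, see \cite{ER}]\label{lem:jac}
Up to a constant, Lebesgue measure on $\R^{m\times d}$ is the image under $(U,\sigma,V)\mapsto U\operatorname{diag}(\sigma)V^\top$ of
\[
\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{m-d}\dd\sigma\dd U\dd V,\qquad\sigma_1>\dots>\sigma_d>0,
\]
where $\mathrm dU$ and $\mathrm dV$ are the uniform measures on orthonormal $d$-frames in $\R^m$ and $\R^d$.
\end{lemma}

\subsection{Other preliminaries}

\begin{lemma}[\bf Pr\'ekopa \cite{Prekopa}]\label{lem:prekopa}
If $F(y,z)$ is jointly log-concave, then $y\mapsto\int F(y,z)\dd z$ is log-concave.
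\end{lemma}

\begin{lemma}[\bf Daleckii--Krein formula, see {\cite[Section V.3]{Bhatia}}]\label{lem:dk}
Let $M,E$ be symmetric, and let $f$ be smooth near the eigenvalues $\lambda_i$ of $M$. In an eigenbasis of $M$, the derivative of $f(M+tE)$ at $t=0$ has entries $f[\lambda_i,\lambda_j]E_{ij}$. Here $f[\lambda,\lambda']=\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}$ for $\lambda\neq\lambda'$, and $f[\lambda,\lambda]=f'(\lambda)$.
\end{lemma}

\begin{lemma}[\bf Random signs, a consequence of \cite{HKZ}]\label{lem:hkz}
If $s$ is a vector of independent uniform signs and $B$ is a fixed matrix, then $\P\big(\|Bs\|^2>2\|B\|_F^2+3t\|B\|_2^2\big)\le e^{-t}$ for every $t>0$.
\end{lemma}

\section{Overview of proof of Theorem \ref{thm:main}}\label{sec:overview}

Rescale so that $T=1$, and let $Y=A+G$ and $L_t=\mathrm d\cL_{A+tH}/\mathrm d\cL_A$. Suppose that the residual is at most $r$ with high probability.

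\subsection{Conditioning on the truncated SVD}
Write $Y=X+Z$ with $X=[Y]_k$. Given $X$, the matrix $Z$ has a Gaussian density on a linear space, multiplied by the repulsion $\prod_{i\le k}\det(\sigma_iI-\dil Z)$ and restricted to $\|Z\|_2<\sigma_k$. This weight is log-concave. Hence $t\mapsto\log L_t$ is concave, with curvature at least $R^2$ (Lemma \ref{lem:density}). The lower bound follows from this alone.

\subsection{Absorbing the change into the discarded part}
Translating $Z$ by $(I-Q_k)H(I-P_k)$ leaves the output unchanged, as long as $\|Z\|_2$ stays below $\sigma_k$. It cancels all of $H$ except a part of norm $R$. We translate in both directions and take a geometric mean, so that the first-order terms cancel, as in Pfister's proof of the Mermin--Wagner theorem \cite{Pfister}. The remaining cost is $R^2$ plus a sum of inverse squared gaps (Lemma \ref{lem:shift}).

\subsection{Choosing where to cut the spectrum}
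The $k$th gap may be too small for this. However, $[Y]_k$ is a function of $[Y]_K$ for every $K\ge k$, so we may cut slightly lower. We show that with high probability one of the cuts $K\in[k,k+\ell)$ has cost $O(\ell^3r^2)$ (Lemmas \ref{lem:mass}--\ref{lem:stable}). The reason is that noise mixes nearby singular vectors. If $H$ had much weight just below the cut, the noise would carry some of it above the cut, and the residual would be large.

\subsection{Using concavity to sharpen a crude bound}
We apply the translation to the much larger change $tH$, with $t\approx1/(\ell^{3/2}r)$. At this scale we only need the crude bound $L_{\pm t}\ge e^{-4\ell}$, for which a union bound over $K$ is harmless. Concavity then gives $|\log L_1|\le4\ell/t=O(\ell^{5/2}r)$.

\subsection{Transferring the hypothesis to $A+H$}
A differential inequality shows that the chosen gap stays open along the segment from $Y$ to $Y+H$, and that the residual stays $O(r)$ (Lemma \ref{lem:stable}). We can therefore exchange the roles of $A$ and $A+H$, which gives part (b). Integrating (b) over $\eps$ gives the upper bound in (a).

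\section{Conclusion}

Up to a logarithmic factor, Wedin's residual measured in units of the noise determines how much a Gaussian-noised truncated SVD reveals about a rank-one change in its input. No singular value gap enters. For incoherent rows of a tall matrix, this lowers the noise variance needed for per-instance privacy by a factor of about $m/k$.

We do not know whether the logarithm in Theorem \ref{thm:main}(a) can be removed. We also do not know whether the upper bound extends to changes of arbitrary rank when only singular vectors are released. The proof uses Gaussian noise throughout.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Dividing $A$ and $H$ by $\sqrt T$, we assume that $T=1$. Let $Y=A+G$, and let $\gamma$ be the standard Gaussian density on $\R^{m\times d}$.

\subsection{Proof of Lemma \ref{lem:density}: the density of the output}

Let $X$ have rank $K\le d$ and singular values $\sigma_1>\dots>\sigma_K>0$. Define
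\[
N_X:=\{Z:X^\top Z=0,\ ZX^\top=0\},\qquad
J_X(Z):=\mathbf 1\{\|Z\|_2<\sigma_K\}\prod_{i\le K}\det\big(I-\dil Z/\sigma_i\big).
\]
For any matrix $H$, write $H=H_\parallel+H_\perp$, where $H_\perp$ is the orthogonal projection of $H$ onto $N_X$. If $X=[Y]_K$, then $H_\perp=(I-Q_K)H(I-P_K)$ and $\|H_\parallel\|_F=R_K(Y;H)$. For $K=d$ we have $N_X=\{0\}$, and integration over $N_X$ means evaluation at $0$.

\begin{lemma}\label{lem:density}
There is a measure $\omega_K$ on the rank-$K$ matrices such that, for every measurable $F\ge0$,
\begin{equation}\label{eq:disint}
\int F\big([Y]_K,Y-[Y]_K\big)\dd Y=\int\!\!\int_{N_X}F(X,Z)\,J_X(Z)\dd Z\ \omega_K(\mathrm dX).
\end{equation}
The law $\cL_A$ has a positive density $f_A$ with respect to $\omega_k$. For every $H$ and $X$, with $L_t:=f_{A+tH}/f_A$, the function $t\mapsto\log L_t(X)+\frac{t^2}2\|H_\parallel\|_F^2$ is concave.
\end{lemma}

\begin{proof}
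In Lemma \ref{lem:jac}, fix the first $K$ singular values and vectors. The remaining vectors are uniform frames in the two orthogonal complements. The space $N_X$ is a copy of $\R^{(m-K)\times(d-K)}$, and $(m-K)-(d-K)=m-d$. So the factors involving only indices above $K$ give Lebesgue measure on $N_X$, by Lemma \ref{lem:jac} again. The mixed factors $\prod_{i\le K<j}(\sigma_i^2-\sigma_j^2)$, together with the ordering constraint, equal $J_X(Z)$ times a function of $X$. This proves \eqref{eq:disint}.

Taking $K=k$ gives
\[
f_A(X)=(2\pi)^{-md/2}\,e^{-\|X-A_\parallel\|_F^2/2}\int_{N_X}e^{-\|Z-A_\perp\|_F^2/2}J_X(Z)\dd Z .
\]
The weight $J_X$ is log-concave, because $\log\det$ is concave on positive definite matrices. By Lemma \ref{lem:prekopa}, the integral is log-concave in $A$. The factor in front supplies the quadratic term.
\end{proof}

\subsection{Proof of Lemma \ref{lem:shift}: translating the discarded part}

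For $k\le K\le d$, put $X=[Y]_K$ and $Z=Y-X$, and define
\[
B_i:=(\sigma_iI-\dil Z)^{-1/2}\,\dil{H_\perp}\,(\sigma_iI-\dil Z)^{-1/2},\qquad
\kappa_K(Y;H)^2:=\|H_\parallel\|_F^2+\sum_{i\le K}\|B_i\|_F^2 .
\]
Note that $\kappa_K(Y;tH)=|t|\,\kappa_K(Y;H)$.

\begin{lemma}\label{lem:shift}
For every $H$, every $K\in\{k,\dots,d\}$ and every measurable set $S$,
\[
\P\big([Y]_k\in S,\ \kappa_K(Y;H)\le\tfrac12\big)\le2\sqrt{\cL_{A+H}(S)\,\cL_{A-H}(S)} .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:disint} and translate $Z$ by $\pm H_\perp$. This gives
\[
\cL_{A\pm H}(S)=\int\mathbf 1_S([X]_k)\int_{N_X}\gamma(X+Z-A\mp H_\parallel)\,J_X(Z\pm H_\perp)\dd Z\ \omega_K(\mathrm dX).
\]
Suppose that $J_X(Z)>0$ and $\kappa_K(X+Z;H)\le\frac12$. Then each $\|B_i\|_2\le\frac12$, so $J_X(Z\pm H_\perp)=J_X(Z)\prod_i\det(I\mp B_i)$. The geometric mean of the two inner integrands is thus $\gamma(X+Z-A)J_X(Z)$ times
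\[
\Big(e^{-\|H_\parallel\|_F^2}\prod_{i\le K}\det(I-B_i^2)\Big)^{1/2}\ge(1-\kappa_K^2)^{1/2}\ge\frac12 .
\]
The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:disint}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mass}: the weight just below the cut}

In this subsection and the next, $k<d$, and $a\in\R^m$ and $b\in\R^d$ are fixed unit vectors. Let $x$ be either $(a,0)$ or $(0,b)$. Let $\lambda_1\ge\dots\ge\lambda_{m+d}$ be the eigenvalues of $\dil Y$, with orthonormal eigenvectors $\phi_j$. Put $x_j=\langle x,\phi_j\rangle$ and
\[
p_K:=\sum_{j\le K}x_j^2,\qquad
g_{\le K}(z):=\sum_{j\le K}\frac{x_j^2}{z-\lambda_j},\qquad
g_{>K}(z):=\sum_{j>K}\frac{x_j^2}{z-\lambda_j},\qquad g:=g_{\le K}+g_{>K}.
\]
For $K\le d$, the number $2p_K$ equals $\|Q_Ka\|^2$ or $\|P_Kb\|^2$, according to the choice of $x$.

We remove the direction $x$ and use the independence of the removed column, a standard device in random matrix theory (see, e.g., \cite{ESY}). If $x=(0,b)$, let $Y'=Y(I-bb^\top)$, which is independent of $Yb$. If $x=(a,0)$, let $Y'=(I-aa^\top)Y$, which is independent of $Y^\top a$. In both cases $\dil{Y'}=(I-xx^\top)\dil Y(I-xx^\top)$.

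Almost surely the top $d-1$ eigenvalues $\nu_1>\dots>\nu_{d-1}$ of $\dil{Y'}$ are simple and positive. Their eigenvectors $w_l=(u_l',v_l')/\sqrt2$, chosen as measurable functions of $Y'$, are orthogonal to $x$ and satisfy
\begin{equation}\label{eq:arrow}
\dil Yw_l=\nu_lw_l+\xi_lx,\qquad\xi_l:=\langle w_l,\dil Yx\rangle .
\end{equation}
Here $\sqrt2\,\xi_l$ is $\langle u_l',Yb\rangle$ or $\langle v_l',Y^\top a\rangle$. So, given $Y'$, the $\xi_l$ are independent Gaussians of variance $\frac12$, possibly with nonzero means.

If $\xi_l\ne0$, then $\nu_l$ is not an eigenvalue of $\dil Y$. Indeed, by \eqref{eq:arrow} a corresponding eigenvector would be orthogonal to $x$, hence parallel to $w_l$, which forces $\xi_l=0$. By Cauchy interlacing, $\lambda_l>\nu_l>\lambda_{l+1}$.

Pairing \eqref{eq:arrow} with $\phi_j$ gives $(\lambda_j-\nu_l)\langle w_l,\phi_j\rangle=\xi_lx_j$. Therefore
\[
\Big\langle w_l,\sum_{j\le K}x_j\phi_j\Big\rangle=-\xi_l\,g_{\le K}(\nu_l)=\xi_l\,g_{>K}(\nu_l),
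\]
where the second equality uses $w_l\perp x$. Bessel's inequality yields
\begin{equation}\label{eq:bessel}
\sum_{l<d}\xi_l^2\,g_{\le K}(\nu_l)^2=\sum_{l<d}\xi_l^2\,g_{>K}(\nu_l)^2\le p_K .
\end{equation}

\begin{lemma}\label{lem:mass}
For each $\rho>0$, outside an event of probability at most $4\,\P(p_k>\rho^2)$,
\begin{equation}\label{eq:mass}
p_k\le\rho^2\qquad\text{and}\qquad\sum_{j>k}\frac{x_j^2}{\lambda_k-\lambda_j+\rho}\le208\rho .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $Y'$ and on all of the removed vector ($Yb$ or $Y^\top a$) except the coordinate $\xi_k$. A superscript $y$ will denote a quantity computed after $\xi_k$ is replaced by the number $y\neq0$. The event
\[
\mathcal B:=\{p_k^y>\rho^2\text{ whenever }\tfrac12\le|y|\le1\}
\]
is determined by the conditioning. The conditional density of $|\xi_k|$ at $y\geq 0$ is proportional to $e^{-y^2}\cosh(\beta y)$ for some $\beta$. Comparing its values at $y$ and $y+\frac12$ gives
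\[
\P\big(\mathcal B,\ |\xi_k|<\tfrac12\big)\le3\,\P\big(\mathcal B,\ \tfrac12\le|\xi_k|\le1\big)\le3\,\P(p_k>\rho^2).
\]
Discard the event on the left and the event $\{p_k>\rho^2\}$. There is then a number $y$ with
\[
|y|\ge\tfrac12,\qquad|y^2-\xi_k^2|\le1,\qquad p_k^y\le\rho^2 ;
\]
if $|\xi_k|\ge\frac12$ we take $y=\xi_k$.

For the modified matrix, the term $l=k$ of \eqref{eq:bessel} gives $|g^y_{\le k}(\nu_k)|=g^y_{>k}(\nu_k)\le2\rho$. By interlacing, all terms within each of these two sums have the same sign. Hence $|g^y(z)|\le4\rho$ at the complex point $z=\nu_k+16\mathrm i\rho$.

The Schur complement formula reads $1/g(z)=z-(\dil Yx)^\top(z-\dil{Y'})^{-1}\dil Yx$. Changing $\xi_k$ affects only the components of $\dil Yx$ along the eigenvectors $(u_k',\pm v_k')/\sqrt2$ of $\dil{Y'}$, both of which have absolute value $|\xi_k|$. Thus
\[
\Big|\frac1{g(z)}-\frac1{g^y(z)}\Big|=|y^2-\xi_k^2|\,\Big|\frac1{z-\nu_k}+\frac1{z+\nu_k}\Big|\le\frac1{8\rho},
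\]
and so $|g(z)|\le8\rho$. Also $|g_{\le k}(z)|\le p_k/(16\rho)\le\rho$, which gives $|g_{>k}(z)|\le9\rho$. The terms of $g_{>k}(z)$ all lie in one quadrant of the complex plane, so $\sum_{j>k}x_j^2/|z-\lambda_j|\le9\sqrt2\rho\le13\rho$. Finally, $|z-\lambda_j|\le16(\lambda_k-\lambda_j+\rho)$ for $j>k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cut}: choosing the cut}

\begin{lemma}\label{lem:cut}
Let $0<\rho<\frac1{30}$, let $\ell\ge1$ be an integer, and let $\theta=\P(R_k(Y;ab^\top)>\rho)$. Outside an event of probability at most $8(\theta+e^{-\ell})$, there is an index $K<d$ with $k\le K<k+\ell$ such that, for both choices of $x$ and with $z=(\lambda_K+\lambda_{K+1})/2$,
\begin{equation}\label{eq:cut}
p_K\le417\rho^2,\qquad\sum_{i\le K}g_{>K}(\lambda_i)^2\le C\ell^3\rho^2,\qquad\sum_j\frac{x_j^2}{|z-\lambda_j|}\le C\ell^{3/2}\rho .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The exceptional event.} Let $c_0=e^{-4}$. Given $Y'$, each $\xi_l$ has density at most $\pi^{-1/2}$, so $\E[e^{-\xi_l^2/c_0}\mid Y']\le e^{-2}$. A sum of $s$ of the variables $\xi_l^2$ is therefore less than $c_0s$ with probability at most $e^{-s}$.

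Fix $n$ with $\ell\le n<d$. Outside an event of probability $2e^{-\ell}$, we have $\sum_{n-s<l\le n}\xi_l^2\ge c_0s$ for all $\ell\le s\le n$. Summation by parts then gives
\begin{equation}\label{eq:abel}
c_0\sum_{l\le n}\psi_l^2\le\sum_{l\le n}\xi_l^2\psi_l^2\qquad\text{whenever }0\le\psi_1\le\dots\le\psi_{n-\ell+1}=\dots=\psi_n .
\end{equation}
For both choices of $x$, we require \eqref{eq:mass}, and we require \eqref{eq:abel} for each $n\in\{k,k+\ell-1\}$ with $\ell\le n<d$. Since $p_k\le R_k(Y;ab^\top)^2$, the total failure probability is at most $8(\theta+e^{-\ell})$. The rest of the proof is deterministic.

Let $j_*$ be the last index with $\lambda_{j_*}\ge\lambda_k-\rho$. By \eqref{eq:mass}, $p_{j_*}\le417\rho^2<\frac12$. For $x=(0,b)$ we have $p_d=\frac12$, so $j_*<d$. We will choose $K\le j_*$ from the eigenvalues alone, which gives the first bound in \eqref{eq:cut}. Write $\Delta=\lambda_K-\lambda_{K+1}$. Since $g_{>K}(z)\le2g_{>K}(\lambda_K)$, the third bound follows from the second once we show that
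\begin{equation}\label{eq:upperpart}
|g_{\le K}(z)|\le C\ell\rho .
\end{equation}

\emph{Case 1: $j_*<k+\ell$.} Choose $K\in[k,j_*]$ to maximize $\Delta$. There are at most $\ell$ such gaps and their sum exceeds $\rho$, so $\Delta\ge\rho/\ell$. Then $|g_{\le K}(z)|\le2p_K/\Delta$ gives \eqref{eq:upperpart}.

For $j>K$ we have $\lambda_k-\lambda_j+\rho\le\lambda_K-\lambda_j+2\rho\le3\ell(\lambda_K-\lambda_j)$. By \eqref{eq:mass}, $g_{>K}(\lambda_i)\le624\ell\rho$ for all $i\le K$. We use this for the at most $2\ell$ indices $i\in(k-\ell,K]$. For $i\le k-\ell$, we use $g_{>K}(\lambda_i)\le g_{>k}(\nu_i)$. Apply \eqref{eq:abel} with $n=k$ and $\psi_l=g_{>k}(\nu_{\min(l,k-\ell+1)})$, and then \eqref{eq:bessel}. This shows that these indices contribute at most $p_k/c_0$, and proves the second bound in \eqref{eq:cut}.

\emph{Case 2: $j_*\ge N:=k+\ell$.} Choose $K\in[k,N-1]$ to maximize $\Delta$. Then $\Delta\ge\eta/\ell$, where $\eta:=\lambda_k-\lambda_N$. For $l<N$ put
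\[
q:=\sum_{k<j\le N}x_j^2,\qquad\lambda_l':=\lambda_{\min(l,k)},\qquad\psi_l:=\frac q{\lambda_l'-\lambda_N}+g_{>N}(\lambda_l').
\]
The sequence $\psi_l$ is nondecreasing, and its last $\ell$ terms are equal. For $i\le K<j$,
\[
\lambda_i-\lambda_j\ge(\lambda_i'-\lambda_k)+\Delta+(\lambda_N-\lambda_{\max(j,N)})\ge\frac{\lambda_i'-\lambda_{\max(j,N)}}\ell .
\]
Hence $g_{>K}(\lambda_i)\le\ell\psi_i$.

We now bound $\sum_{l<N}\xi_l^2\psi_l^2$. Let $v=\sum_{k<j\le N}x_j\phi_j$, so that $\langle x,v\rangle=\|v\|^2=q$ and $\|(\dil Y-\lambda_N)v\|\le\eta\sqrt q$. Pairing \eqref{eq:arrow} with $v$ gives
\[
\xi_lq=\langle w_l,(\dil Y-\lambda_N)v\rangle-(\nu_l-\lambda_N)\langle w_l,v\rangle .
\]
For $l<N$, both $\eta$ and $\nu_l-\lambda_N$ lie in $(0,\lambda_l'-\lambda_N]$. Therefore
\[
\frac{|\xi_l|\,q}{\lambda_l'-\lambda_N}\le\frac{|\langle w_l,(\dil Y-\lambda_N)v\rangle|}\eta+|\langle w_l,v\rangle| .
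\]
By Bessel's inequality, the sequence on the right has Euclidean norm at most $2\sqrt q$. Moreover $0\le g_{>N}(\lambda_l')\le g_{>N}(\nu_l)$, so by \eqref{eq:bessel} the sequence $\xi_l\,g_{>N}(\lambda_l')$ has norm at most $\sqrt{p_N}$. Using \eqref{eq:abel} with $n=N-1$, we obtain
\[
\sum_{l<N}\psi_l^2\le9p_N/c_0\le C\rho^2 .
\]
This proves the second bound in \eqref{eq:cut}, and also gives $q/\eta\le\psi_k\le C\rho$.

For $i\le k$ we have $\lambda_i-z\ge\lambda_i-\lambda_k+\Delta/2\ge(\lambda_i-\lambda_N)/(2\ell)$. Thus
\[
|g_{\le K}(z)|\le2\ell\,|g_{\le k}(\lambda_N)|+2\ell q/\eta .
\]
For $k\le l<N$ we have $|g_{\le k}(\lambda_N)|\le|g_{\le k}(\nu_l)|$. So \eqref{eq:abel} and \eqref{eq:bessel} give $c_0\ell\,g_{\le k}(\lambda_N)^2\le p_k$, and \eqref{eq:upperpart} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}: cost and stability of the cut}

\begin{lemma}\label{lem:stable}
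There is an absolute constant $C_1\ge30$ with the following property. Let $H$ have rank one, let $\ell\ge1$ be an integer, and let $r>0$ satisfy $2C_1\ell^{3/2}r\le1$. Put $\theta=\P(R_k(Y;H)>r)$. There is a deterministic set $\mathcal K\subseteq\{k,\dots,d\}$ with $|\mathcal K|\le\ell$ such that, outside an event of probability at most $8(\theta+e^{-\ell})$,
\[
\min_{K\in\mathcal K}\kappa_K(Y;H)\le C_1\ell^{3/2}r\qquad\text{and}\qquad R_k(Y+H;H)\le C_1r .
\]
\end{lemma}

\begin{proof}
Write $H=h\,ab^\top$ with $h>0$ and unit vectors $a,b$, and let $\rho=r/h$. If $\rho\ge\frac1{30}$, take $\mathcal K=\{d\}$; both quantities are then at most $h\le30r$. If $\rho<\frac1{30}$ and $k=d$, then $\theta=1$ and there is nothing to prove. Otherwise let $\mathcal K$ consist of the integers in $[k,\min(k+\ell,d))$, and take $K$ and $z$ from Lemma \ref{lem:cut}. Write $x=(a,0)$ and $x'=(0,b)$.

\emph{Cost.} We have $\dil{H_\perp}=h(\alpha\beta^\top+\beta\alpha^\top)$, where $\alpha=((I-Q_K)a,0)$ and $\beta=(0,(I-P_K)b)$. These are the projections of $x$ and $x'$ onto the span of $\phi_{K+1},\dots,\phi_{m+d-K}$, on which $\dil Z$ agrees with $\dil Y$. We have
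\[
\|B_i\|_F\le h\big(\alpha^\top(\lambda_i-\dil Z)^{-1}\alpha+\beta^\top(\lambda_i-\dil Z)^{-1}\beta\big),
\]
and the two quadratic forms are at most the values of $g_{>K}(\lambda_i)$ for $x$ and $x'$ respectively. By \eqref{eq:res} and \eqref{eq:cut}, $\kappa_K(Y;H)\le C\ell^{3/2}r$.

\emph{Stability.} Let $E=xx'^\top+x'x^\top$, $S=xx^\top+x'x'^\top$, and $M_t=\dil Y+tE$ for $0\le t\le h$. Define
\[
F(t):=\tr\big(S\,|M_t-z|^{-1}\big),\qquad p(t):=\tr\big(S\,\mathbf 1_{(z,\infty)}(M_t)\big).
\]
By \eqref{eq:cut}, $p(0)\le834\rho^2$, and $hF(0)\le\frac12$ if $C_1$ is large enough. The matrix $|M_0-z|^{-1/2}E|M_0-z|^{-1/2}$ has norm at most $F(0)$. Hence $M_t-z$ is invertible on $[0,h]$, and exactly $K$ eigenvalues of $M_t$ exceed $z$.

In an eigenbasis of $M_t$, the Cauchy--Schwarz inequality gives $|E_{ij}|,|S_{ij}|\le\sqrt{S_{ii}S_{jj}}$. By Lemma \ref{lem:dk},
\[
\Big|\frac{\mathrm d}{\mathrm dt}\tr\big(Sf(M_t)\big)\Big|\le\sum_{i,j}\big|f[\lambda_i(t),\lambda_j(t)]\big|\,S_{ii}S_{jj}.
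\]
For $f(\lambda)=1/|\lambda-z|$ we have $|f[\lambda,\lambda']|\le f(\lambda)f(\lambda')$. This gives $|F'|\le F^2$, so $F\le2F(0)$ on $[0,h]$. For $f=\mathbf 1_{(z,\infty)}$, the divided difference vanishes unless $z$ separates the two eigenvalues. In that case it is at most the inverse distance from $z$ to the lower one. This gives $|p'|\le2pF$, so $p(h)\le e^2p(0)$. Finally,
\[
R_k(Y+H;H)^2\le R_K(Y+H;H)^2\le2h^2p(h)\le Cr^2 .\qedhere
\]
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of (b)]
Let $r,\ell,\theta$ be as in Lemma \ref{lem:stable}, and put $t=1/(2C_1\ell^{3/2}r)\ge1$. Let $S_\pm=\{L_{\pm t}<e^{-4\ell}\}$, so that $\cL_{A\pm tH}(S_\pm)\le e^{-4\ell}$. Apply Lemma \ref{lem:shift} to $tH$, for each of these two sets and each $K\in\mathcal K$. Together with Lemma \ref{lem:stable}, this gives
\[
\cL_A(S_+\cup S_-)\le8(\theta+e^{-\ell})+4\ell e^{-2\ell}\le8\theta+10e^{-\ell}.
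\]
The function $s\mapsto\log L_s$ is concave and vanishes at $0$. Outside $S_+\cup S_-$ we therefore have $\log L_{\pm1}\ge-4\ell/t$, and also $\log L_1\le-\log L_{-1}$. Since $L=L_1$,
\begin{equation}\label{eq:oneside}
\cL_A\big(|\log L|>8C_1\ell^{5/2}r\big)\le8\theta+10e^{-\ell}.
\end{equation}

Now set $c_*=1/(8C_1^2)$ and $r=c_*\eps/\ell^{5/2}$. Both $r$ and $C_1r$ satisfy the size condition of Lemma \ref{lem:stable}. Inequality \eqref{eq:oneside} proves the claim under $\cL_A$. By Lemma \ref{lem:stable}, $\P(R_k(Y+H;H)>C_1r)\le8(\theta+e^{-\ell})$. Apply \eqref{eq:oneside} with $(A+H,-H,C_1r)$ in place of $(A,H,r)$. The likelihood ratio becomes $1/L$, and we get
\[
\cL_{A+H}(|\log L|>\eps)\le64(\theta+e^{-\ell})+10e^{-\ell}\le\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)]
Expectations are taken under $\cL_A$. Let $H$ have any rank, and put $\zeta=\min(1,R^2)$. Lemma \ref{lem:density} gives $L_{1/2}\ge\sqrt L\,e^{R^2/8}\ge\sqrt L\,(1+\zeta/8)$. Since $\E L_{1/2}=1$, it follows that $\E[\zeta\sqrt L]\le8\,\Hel^2$. As $0\le\zeta\le1$, we have $\zeta\le2\zeta\sqrt L+(1-\sqrt L)^2$. Taking expectations gives $D\le18\,\Hel^2$.

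Now let $H$ have rank one, and let $\delta(\eps)$ be the bound in (b), which is nonincreasing in $\eps$. We have $(1-\sqrt L)^2\le\log^2L$ when $|\log L|\le1$, and $(1-\sqrt L)^2\le1+L$ always. Hence
\[
2\,\Hel^2\le\int_0^12\eps\,\delta(\eps)\dd\eps+2\delta(1)\le3\int_0^12\eps\,\delta(\eps)\dd\eps\le222\Big(\frac{\ell^5D}{c_*^2}+e^{-\ell}\Big).
\]
We have $D>0$, since $HP_k\neq0$ almost surely. Take $\ell=\lceil\log(2/D)\rceil$.
\end{proof}

\section{Proof of Corollary \ref{cor:row}}\label{app:row}

We first extend Theorem \ref{thm:main}(b) to short sums of rank-one matrices. In this appendix and the next, $Y=A+\sqrt TG$.

\begin{lemma}\label{lem:sum}
Let $H=H_1+\dots+H_n$, where each $H_s$ has rank at most one. Let $\eps\in(0,1]$, let $\ell\geq1$ be an integer, and suppose that
\[
\P\Big(R_k(Y;H_s)>\frac{c_*\eps\sqrt T}{n\,\ell^{5/2}}\Big)\le e^{-\ell}\qquad\text{for every }s.
\]
Then $\cL_A$ and $\cL_{A+H}$ are $(\eps,1000^ne^{-\ell})$-indistinguishable.
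\end{lemma}

\begin{proof}
Let $A_s=A+H_1+\dots+H_s$. Suppose that $\cL_A$ and $\cL_{A_s}$ are $(s\eps/n,\delta_s)$-indistinguishable, starting from $\delta_0=0$. The residual is a function of the output. So the event in the hypothesis for $H_{s+1}$ has probability at most $3e^{-\ell}+\delta_s$ under $\cL_{A_s}$. By Theorem \ref{thm:main}(b), $\cL_{A_s}$ and $\cL_{A_{s+1}}$ are $(\eps/n,\,74(\delta_s+4e^{-\ell}))$-indistinguishable. Combining the two comparisons, we may take $\delta_{s+1}=e\,(75\delta_s+296e^{-\ell})$. Then $\delta_{s+1}+e^{-\ell}\le1000(\delta_s+e^{-\ell})$.
\end{proof}

The next lemma adapts the sign-symmetry argument of Hardt and Roth \cite{HR13}.

\begin{lemma}\label{lem:sign}
Let $u_1,\dots,u_m$ and $v_1,\dots,v_d$ be the singular vectors in a full SVD of $A$. For fixed vectors $a,b$, put $\alpha=\max_j|\langle a,u_j\rangle|$ and $\beta=\max_j|\langle b,v_j\rangle|$. For every integer $\ell\geq1$, with probability at least $1-e^{-\ell}$,
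\[
R_k(Y;ab^\top)^2\le8k\ell\,\big(\alpha^2\|b\|^2+\beta^2\|a\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_m$ be independent uniform signs, independent of $G$. Multiplying $Y$ on the left by $\sum_{j\le m}s_ju_ju_j^\top$ and on the right by $\sum_{j\le d}s_jv_jv_j^\top$ preserves its law. So $\|P_kb\|$ has the same law as $\|\sum_js_j\langle b,v_j\rangle P_kv_j\|$. Given $Y$, this is $\|Bs\|$ for a matrix $B$ with $\|B\|_F^2\le k\beta^2$ and $\|B\|_2\le\beta$. By Lemma \ref{lem:hkz} with $t=\ell+1$, we have $\|P_kb\|^2\le(2k+3\ell+3)\beta^2\le8k\ell\beta^2$, except with probability $e^{-\ell-1}$. The same argument applies to $Q_ka$. Now use \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:row}]
The law of $[\hat A]_k^\top[\hat A]_k$ is unchanged when $A$ is multiplied on the left by an orthogonal matrix, so it depends only on $A^\top A$. We may therefore replace $A'$ by any matrix $A+H$ with $(A+H)^\top(A+H)=A^\top A-xx^\top$. We construct such an $H$ by a block Cholesky downdate.

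Let $q\in\R^d$ be the $i$th row of $U$, and let $y=\Sigma q=V^\top x$. Then $\|q\|^2\le\mu d/m\le\frac12$. Rank the coordinates by decreasing $|y_j|$. Split them into $n=\lfloor\log_2d\rfloor+1$ blocks, where block $s$ holds the ranks from $2^{s-1}$ to $\min(2^s-1,d)$. Let $q^s$ and $y^s$ be $q$ and $y$ with the coordinates outside block $s$ set to zero, and let $y^{>s}=\sum_{s'>s}y^{s'}$. Put $t_0=1$ and
\[
t_s:=t_{s-1}-\|q^s\|^2\in[\tfrac12,1],\qquad
b^s:=-\frac{y^s}{t_{s-1}+\sqrt{t_{s-1}t_s}}-\frac{y^{>s}}{\sqrt{t_{s-1}t_s}} .
\]
Expanding both sides shows that
\[
y^s(b^s)^\top+b^s(y^s)^\top+\|q^s\|^2\,b^s(b^s)^\top=\frac{y^{>s}(y^{>s})^\top}{t_s}-\frac{y^{>s-1}(y^{>s-1})^\top}{t_{s-1}} .
\]
The $q^s$ are orthogonal and $\Sigma q^s=y^s$. Summing over $s$, the matrix $\Sigma+\sum_sq^s(b^s)^\top$ has Gram matrix $\Sigma^2-yy^\top$. So $H=\sum_sH_s$, with $H_s=(Uq^s)(Vb^s)^\top$, has the required property.

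The coordinate of $y$ of rank $j$ has square at most $\|x\|^2/j$. Hence
\[
\|q^s\|_\infty^2\le\frac\mu m,\qquad\|q^s\|^2\le\frac{2^{s-1}\mu}m,\qquad\|b^s\|^2\le4\|x\|^2,\qquad\|b^s\|_\infty^2\le\frac{4\|x\|^2}{2^{s-1}} .
\]
By Lemma \ref{lem:sign}, $R_k(Y;H_s)^2\le64k\ell\mu\|x\|^2/m$ with probability at least $1-e^{-\ell}$. Take $\ell=\lceil7n+\log(1/\delta)\rceil$, so that $1000^ne^{-\ell}\le\delta$. Lemma \ref{lem:sum} applies as soon as
\[
T\ge\frac{64\,\mu k\|x\|^2\,n^2\ell^6}{c_*^2\,m\,\eps^2}.
\]
Since $n\le\ell\le C\log(d/\delta)$, this follows from the hypothesis on $T$.
\end{proof}

\section{Proofs of Corollaries \ref{cor:entry} and \ref{cor:sym}}\label{app:other}

\begin{proof}[Proof of Corollary \ref{cor:entry}]
Here $H=A'-A=he_ie_j^\top$ with $|h|\le1$. Let $\ell=\lceil\log(148/\delta)\rceil$. By Lemma \ref{lem:sign}, $R_k(Y;H)^2\le16k\ell\mu/d$ with probability at least $1-e^{-\ell}$. Theorem \ref{thm:main}(b) gives the claim once $T\ge16\mu k\ell^6/(c_*^2d\eps^2)$.
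\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
Apply Theorem \ref{thm:main}(b) with $m=d$, $A=\Lambda I+M$ and $H=\pm xx^\top$, and let $\Lambda\to\infty$. Both $(Y^\top Y-\Lambda^2I)/(2\Lambda)$ and $(YY^\top-\Lambda^2I)/(2\Lambda)$ converge to $M+\sqrt TW$, which has simple eigenvalues almost surely. So the list
\[
\Big(\frac{\sigma_j(Y)^2-\Lambda^2}{2\Lambda},\ v_j(Y)v_j(Y)^\top\Big)_{j\le k},
\]
which is a function of $[Y]_k$, converges almost surely to the output $O$ on input $M$. The same list for $Y+H$ converges to the output $O'$ on input $M+H$.

Both $Q_k$ and $P_k$ converge to $\hat P$. By \eqref{eq:res}, $\limsup_{\Lambda}\P(R>r)\le\P(2\|x\|\,\|\hat Px\|>r)$ for every $r>0$. Passing to the limit gives $\E f(O)\le e^\eps\,\E f(O')+\delta$, and the same with $O$ and $O'$ exchanged, for every continuous $f$ with values in $[0,1]$. By regularity of Borel measures, these inequalities extend to indicators of Borel sets.
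\end{proof}

\end{document}
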